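\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{problem}[definition]{Problem}
\newtheorem{assumption}[definition]{Assumption}

\title{\LARGE \bf The spectrum decides global consensus for fully and $x$-coupled classical Lorenz agents, but not for planar polynomial agents in general}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The consensus of identical linear agents can be tested one eigenvalue of the interconnection at a time. We prove that this test is exact, for all initial conditions, for Lorenz agents with $1\leqslant\beta<4$ and nonnegative diagonal coupling gains $d_1,d_2,d_3$ with $d_2\leqslant d_3$. This includes full-state coupling and $x$-coupling. On every connected undirected network, the consensus set is globally asymptotically stable if and only if $(\sigma+d_1\lambda_2)(1+d_2\lambda_2)\geqslant\sigma\rho$. For full-state coupling, in a parameter range containing the classical values, we also find the exact rate of cluster consensus. We then show that no spectral test can be exact for all polynomial agents. Among connected graphs on $N$ vertices, every family closed under isomorphism is the set on which some fully coupled planar polynomial agent reaches global consensus. For one fixed agent of this kind, deciding consensus is NP-hard.
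\end{abstract}

\section{Introduction}

Networks of identical dynamical systems are studied in control, physics and biology, and a basic question about them is whether their units end up moving together. For linear agents the size of the network is no obstacle. A change of variables splits the formation into one small system for each eigenvalue of the interconnection, and consensus holds exactly when the systems attached to the nonzero eigenvalues are stable \cite{faxmurray,decomposable}.

For nonlinear agents, this decomposition survives locally in the master stability function \cite{msf}. The usual global results are only sufficient conditions, obtained from quadratic Lyapunov functions \cite{wuchua,belykh,arcak} or from sums of squares \cite{zhang}. Their standard example is the Lorenz system, for which they give upper bounds on the necessary gain \cite{belykh,eroglu}. Wu and Chua conjectured that synchronisation depends only on the product of the gain and the smallest nonzero eigenvalue $\lambda_2$ \cite{conjecture}, which fails for some partial-state couplings \cite{pecora}. Massioni and Scorletti \cite{source} proposed a global decomposition for polynomial agents, and applied it to a ring of Lorenz systems. Their argument discards the mode that carries the mean of the formation, and the test stated in their preprint is not valid (Remark~\ref{rem:source}).

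In this paper we ask whether a global decomposition can be exact, and we give two answers. The first is positive. For Lorenz agents with $1\leqslant\beta<4$, and for a class of diagonal couplings that includes full-state coupling and $x$-coupling, global consensus on an undirected network holds if and only if no disagreement mode of the linearisation at the origin is unstable (Theorem~\ref{the:main}). So the Wu--Chua conjecture is true for these formations, with a threshold in closed form. To our knowledge, the exact global threshold was not known. For full-state coupling, with further parameter restrictions that the classical values satisfy, the decomposition extends to all modes and to clusters (Theorem~\ref{the:modes}). The proofs use Leonov's idea of weighting a quadratic form by an auxiliary function \cite{leonov}, which gives sharp bounds for a single Lorenz system \cite{pogromsky,oeri}. Here it is applied to the finite disagreement among any number of agents.

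The second answer is negative. On graphs of bounded degree, a planar polynomial agent with full-state coupling can be made to lose consensus exactly when the graph admits a labelling obeying a prescribed local rule (Theorem~\ref{the:planar}). All its linear modes are stable on every graph. Earlier work in this direction concerns the Kuramoto model: detecting stable patterns on weighted graphs is NP-hard \cite{taylor}, and there is numerical evidence that graphs with the same spectrum can behave differently \cite{sokolov}. It is also known that equal diffusion can destroy global stability \cite{weinberger}, and that general linear coupling can make stable agents chaotic \cite{nijholt}.

\section{Preliminaries}

\subsection{Notation}

We write $I_n$ for the identity matrix, $\mathbf{1}_N$ for the vector of ones and $\otimes$ for the Kronecker product. The Euclidean norm is $|\cdot|$, and $|v|_H^2=v^\top Hv$ for a symmetric matrix $H\succ0$. For a stack $Z=(Z_1,\dots,Z_N)$ of vectors in $\mathbb{R}^n$, we set
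\[
\|Z\|^2=\frac1N\sum_{i=1}^N|Z_i|_H^2 .
\]
An $N\times N$ matrix acts on stacks through its Kronecker product with $I_n$. Given agent states $X_1,\dots,X_N$ and a function $g$, we write $\langle g\rangle=\frac1N\sum_ig(X_i)$. The mean state is $\bar X=\frac1N\sum_iX_i$, and the disagreement $e$ is the stack of the vectors $e_i=X_i-\bar X$. Derivatives of norms and maxima are upper right derivatives.

\subsection{Agent dynamic}

An isolated agent obeys $\dot X_i=f(X_i)$, where $f:\mathbb{R}^n\to\mathbb{R}^n$ is polynomial, with Jacobian $J$. We call \emph{Lorenz agent} the system
\begin{equation}
\dot x=\sigma(y-x),\qquad \dot y=(\rho-z)x-y,\qquad \dot z=x^\top y-\beta z,
\label{eq:lorenz}
\end{equation}
with $x,y\in\mathbb{R}^m$, $z\in\mathbb{R}$ and $\sigma,\rho,\beta>0$. The case $m=1$ is the model of \cite{lorenz}, whose classical parameters are $\sigma=10$, $\rho=28$, $\beta=8/3$. The case $m=2$ describes a resonant single-mode laser with a complex field \cite{haken}.

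\subsection{Formations}

\begin{definition}[Formation]
A formation of $N\geqslant2$ agents, with pattern matrix $\mathcal P\in\mathbb{R}^{N\times N}$ and coupling matrix $D\in\mathbb{R}^{n\times n}$, is the system
\begin{equation}
\dot X_i=f(X_i)-\sum_{j=1}^N\mathcal P_{ij}DX_j,\qquad i=1,\dots,N.
\label{eq:formation}
\end{equation}
\end{definition}

\begin{assumption}
\label{ass:P}
The matrix $\mathcal P$ is symmetric and positive semidefinite, and its kernel is spanned by $\mathbf 1_N$.
\end{assumption}

This includes the Laplacian of every connected undirected graph with positive weights, and it also allows off-diagonal entries of both signs. Let $0=\lambda_1<\lambda_2\leqslant\dots\leqslant\lambda_N$ be the eigenvalues, with orthonormal eigenvectors $v_1,\dots,v_N$. The modal coordinates are $\hat X_k=\sum_i(v_k)_iX_i$. If $f(0)=0$, the linearisation of \eqref{eq:formation} at the origin splits into the \emph{linear modes}
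\begin{equation}
\dot{\hat X}_k=(J(0)-\lambda_kD)\hat X_k .
\label{eq:modes}
\end{equation}

\subsection{Problem formulation}

\begin{definition}[Global consensus]
\label{def:consensus}
A formation reaches global consensus if the following two conditions hold.
\begin{enumerate}
\item Every solution exists for $t\geqslant0$ and satisfies $e(t)\to0$.
\item For every bounded set of initial states and every $\varepsilon>0$, there is $\delta>0$ such that a solution starting in that set with $\|e(0)\|<\delta$ has $\|e(t)\|<\varepsilon$ for all $t\geqslant0$.
\end{enumerate}
\end{definition}

This is global asymptotic stability of the consensus set. The common trajectory may be chaotic.

\begin{problem}
Given $f$ and $D$, find whether the eigenvalues of $\mathcal P$ determine global consensus and, if they do, find the exact condition.
\end{problem}

\section{Formation Lyapunov function}

We measure the disagreement with a quadratic form, multiplied by a weight that depends on the whole population.

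\begin{definition}[Weighted formation Lyapunov function]
Given $H\succ0$ and a polynomial $U\geqslant0$ of degree two, we set
\begin{equation}
V=\|e\|^2,\qquad W=V\exp\big(2\langle U\rangle\big).
\label{eq:W}
\end{equation}
\end{definition}

The next lemma applies to all quadratic agents whose nonlinearity conserves an energy. Its first part is a network form of the Reynolds--Orr identity of fluid mechanics.

\begin{lemma}
\label{lem:W}
Let Assumption~\ref{ass:P} hold. Let $f$ have degree two, with a homogeneous quadratic part $q$ such that $v^\top Hq(v)=0$ for all $v$. Let $G$ be the Hessian of $U$, and suppose that $HD$ and $GD$ are symmetric and positive semidefinite. Then, along \eqref{eq:formation},
\begin{equation}
\dot V=\frac2N\sum_{k=2}^N\hat X_k^\top H\big(J(\bar X)-\lambda_kD\big)\hat X_k,
\qquad
\frac{d}{dt}\langle U\rangle\leqslant\langle\nabla U^\top f\rangle .
\label{eq:Vdot}
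\end{equation}
If moreover $v^\top H(J(r)-\lambda_2D)v\leqslant\psi(r)|v|_H^2$ for all $r,v\in\mathbb{R}^n$, then
\begin{equation}
\dot W\leqslant2\big(\psi(\bar X)+\langle\nabla U^\top f\rangle\big)W .
\label{eq:Wdot}
\end{equation}
\end{lemma}

\begin{proof}
We have $f(X_i)=f(\bar X)+J(\bar X)e_i+q(e_i)$. In $\dot V=\frac2N\sum_ie_i^\top H\dot e_i$, the terms containing $f(\bar X)$ or $\dot{\bar X}$ vanish because $\sum_ie_i=0$. Those containing $q(e_i)$ vanish by hypothesis. As $\mathcal P\mathbf 1_N=0$, what remains is
\[
\dot V=\frac2N\,e^\top\big(I_N\otimes HJ(\bar X)-\mathcal P\otimes HD\big)e .
\]
Substituting $e=\sum_{k\geqslant2}v_k\otimes\hat X_k$ gives the identity in \eqref{eq:Vdot}. Since $\nabla U$ is affine and $\mathbf 1_N^\top\mathcal P=0$, the coupling contributes $-\frac1NX^\top(\mathcal P\otimes GD)X\leqslant0$ to the derivative of $\langle U\rangle$, which gives the inequality. Finally, $\lambda_k\geqslant\lambda_2$ and $HD\succeq0$ imply $\dot V\leqslant2\psi(\bar X)V$, and \eqref{eq:Wdot} follows.
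\end{proof}

If $\psi$ is convex and $\psi+\nabla U^\top f\leqslant\alpha<0$ everywhere, Jensen's inequality gives $\dot W\leqslant2\alpha W$. This is a global test on a single agent. For fixed $H$, it is convex in $(U,\psi,\alpha)$.

\begin{remark}
\label{rem:source}
The mean appears in every block of \eqref{eq:Vdot}. In the proof of \cite[Theorem~7]{source}, the term of the first mode is taken to be zero. That term contains slack matrices, whose quadratic forms vanish on vectors of monomials but not on averages of such vectors. For a counterexample, take two uncoupled classical Lorenz agents, $\lambda_2=1$, and, in the notation of \cite{source}, $l=1$ and $L_1=\mathrm{diag}(\rho/\sigma,1,1)$. The test asks for a Gram matrix of $2X^\top L_1f(X)+X^\top L_1X$ that is negative semidefinite once the row and column of the monomial $1$ are deleted. This polynomial has degree two, so it has a Gram matrix supported on that row and column. The test is therefore feasible, although the two agents can rest at different equilibria.
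\end{remark}

\section{Main result}
\label{sec:main}

We now show that the test above is exact for Lorenz agents in the following range.

\begin{assumption}
\label{ass:L}
The agent is \eqref{eq:lorenz} with $1\leqslant\beta<4$, and $D=\mathrm{diag}(d_1I_m,d_2I_m,d_3)$ with $d_1\geqslant0$ and $0\leqslant d_2\leqslant d_3$.
\end{assumption}

Full-state coupling is the case $d_1=d_2=d_3$, and $x$-coupling is the case $d_2=d_3=0$. For Lorenz agents we always use
\begin{equation}
H=\mathrm{diag}\Big(\frac\rho\sigma I_m,I_m,1\Big),\qquad h(x,y,z)=|y|^2+z^2-4\rho z .
\label{eq:h}
\end{equation}
For $\lambda\geqslant0$, put $a=\sigma+d_1\lambda$, $b=1+d_2\lambda$, and
\begin{equation}
\omega(\lambda)=\sqrt{(a-b)^2+4\sigma\rho},\qquad
\mu(\lambda)=\frac{\omega(\lambda)-a-b}{2},\qquad
\kappa(\lambda)=\frac{\sigma}{4\rho\,\omega(\lambda)} .
\label{eq:mu}
\end{equation}
The eigenvalues of $J(0)-\lambda D$ are real and $\mu(\lambda)$ is the largest, since $\mu(\lambda)>-b\geqslant-\beta-d_3\lambda$. We have $\mu(\lambda)\leqslant0$ if and only if $ab\geqslant\sigma\rho$. A preliminary lemma compares the Jacobian at any point with this eigenvalue.

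\begin{lemma}
\label{lem:J}
Under Assumption~\ref{ass:L}, for all $\lambda\geqslant0$ and $r,v\in\mathbb{R}^{2m+1}$,
\begin{equation}
v^\top H\big(J(r)-\lambda D\big)v\leqslant\big(\mu(\lambda)+\kappa(\lambda)h(r)\big)|v|_H^2 .
\label{eq:J}
\end{equation}
\end{lemma}

\begin{proof}
Write $r=(x,y,z)$ and $v=(\xi,\eta,\zeta)$. The terms in $x$ cancel, and
\[
v^\top HJ(r)v=-\rho|\xi|^2-|\eta|^2-\beta\zeta^2+(2\rho-z)\xi^\top\eta+\zeta\,y^\top\xi .
\]
Let $n_1=\sqrt{\rho/\sigma}\,|\xi|$ and $n_2=\sqrt{|\eta|^2+\zeta^2}$, so that $|v|_H^2=n_1^2+n_2^2$. Notice that $(2\rho-z)^2+|y|^2=4\rho^2+h(r)$. By the Cauchy--Schwarz inequality and $\beta+d_3\lambda\geqslant b$, the left side of \eqref{eq:J} is at most
\[
-an_1^2-bn_2^2+\sqrt{4\sigma\rho+\sigma h(r)/\rho}\;n_1n_2 .
\]
The largest eigenvalue of this form in $(n_1,n_2)$ is $\frac12\big(\sqrt{\omega^2+\sigma h(r)/\rho}-a-b\big)$. The claim follows from $\sqrt{\omega^2+t}\leqslant\omega+t/(2\omega)$, valid for $t\geqslant-\omega^2$.
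\end{proof}

The correction $h(r)$ can be positive. To compensate for it we use a member of Lorenz's family of quadratic functions,
\begin{equation}
U_0=\frac{\nu}{2\sigma}|x|^2+\frac12|y|^2+\frac12\Big(z-\frac{4\rho}{\beta}\Big)^2,
\qquad \nu=\frac{(4-\beta)\rho}{\beta}>0 .
\label{eq:U}
\end{equation}
As $\nu+\rho=4\rho/\beta$, the terms in $x^\top y$ cancel from its derivative, and
\begin{equation}
\nabla U_0^\top f=-\nu|x|^2-|y|^2-\beta z^2+4\rho z\leqslant c_1-c_2U_0
\label{eq:Udot}
\end{equation}
for some constants $c_1,c_2>0$.

\begin{theorem}
\label{the:main}
Let Assumptions~\ref{ass:P} and \ref{ass:L} hold, with any $N\geqslant2$. The formation reaches global consensus if and only if
\begin{equation}
(\sigma+d_1\lambda_2)(1+d_2\lambda_2)\geqslant\sigma\rho .
\label{eq:threshold}
\end{equation}
Moreover, every solution satisfies
\begin{equation}
\|e(t)\|\leqslant\exp\Big(\frac{\sqrt\sigma}{8\rho^{3/2}}\langle U_0\rangle\big|_{t=0}\Big)\exp\big(\mu(\lambda_2)t\big)\,\|e(0)\| .
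\label{eq:rate}
\end{equation}
No smaller exponent than $\mu(\lambda_2)$ is possible with a prefactor that is bounded for initial states near the origin.
\end{theorem}

\begin{proof}
The quadratic part of \eqref{eq:lorenz} is $q(\xi,\eta,\zeta)=(0,-\zeta\xi,\xi^\top\eta)$, which satisfies $v^\top Hq(v)=0$. The matrices $H$, $D$ and the Hessian of $U_0$ are diagonal and nonnegative. Write $\mu=\mu(\lambda_2)$ and $\kappa=\kappa(\lambda_2)$. By Lemma~\ref{lem:J}, we can apply Lemma~\ref{lem:W} with $U=\kappa U_0$ and $\psi=\mu+\kappa h$. By \eqref{eq:Vdot} and \eqref{eq:Udot}, $\langle U_0\rangle$ is bounded along each solution. So solutions are bounded and exist for all $t\geqslant0$.

In the sum of $h(\bar X)$ and the average of $\nabla U_0^\top f$, the linear terms cancel:
\begin{equation}
h(\bar X)+\langle\nabla U_0^\top f\rangle
=|\bar y|^2+\bar z^2-\big\langle\nu|x|^2+|y|^2+\beta z^2\big\rangle
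\leqslant-\varepsilon_0V,
\label{eq:cancel}
\end{equation}
where $\varepsilon_0=\min\{1,\nu\sigma/\rho\}$ and we have used $\beta\geqslant1$. Hence
\begin{equation}
\dot W\leqslant2(\mu-\kappa\varepsilon_0V)W .
\label{eq:key}
\end{equation}
It follows that $V(t)\leqslant W(t)\leqslant\exp(2\mu t)W(0)$. Since $\omega\geqslant2\sqrt{\sigma\rho}$, we have $\kappa\leqslant\sqrt\sigma/(8\rho^{3/2})$, and \eqref{eq:rate} is proved.

Suppose that \eqref{eq:threshold} holds, so that $\mu\leqslant0$. Then \eqref{eq:rate} gives the stability condition of Definition~\ref{def:consensus}, and it gives convergence if $\mu<0$. If $\mu=0$, the boundedness of $\langle U_0\rangle$ and \eqref{eq:key} give $\dot W\leqslant-c_3W^2$ for some $c_3>0$. Thus $V(t)\leqslant W(t)\leqslant1/(c_3t)$.

Suppose instead that $\mu>0$. Let $p$ be an eigenvector of $J(0)-\lambda_2D$ for $\mu$. Then $v_2\otimes p$ belongs to the unstable subspace of the origin, and not to the consensus subspace. The local unstable manifold is tangent to the unstable subspace, so it contains a point $X^\ast$ with nonzero disagreement. The backward orbit of $X^\ast$ tends to the origin. Initial states arbitrarily close to the origin therefore reach the fixed disagreement of $X^\ast$, and the stability condition fails.

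For the last claim, define $p$ in the same way, whatever the sign of $\mu$. The solution starting at $\varepsilon v_2\otimes p$, divided by $\varepsilon$, tends to $\exp(\mu t)v_2\otimes p$ on bounded time intervals as $\varepsilon\to0$. An estimate with exponent $\mu'$ and prefactor $C$ thus implies $\exp(\mu t)\leqslant C\exp(\mu't)$ for all $t\geqslant0$, and so $\mu'\geqslant\mu$.
\end{proof}

Condition \eqref{eq:threshold} says that none of the modes \eqref{eq:modes} with $k\geqslant2$ has a positive eigenvalue. Its necessity is the familiar loss of transverse stability at an orbit inside the consensus set \cite{ashwin}. The new part is that there is no other obstruction, at any amplitude or network size. The prefactor in \eqref{eq:rate} depends only on the average initial value of $U_0$.

\begin{remark}
For $x$-coupling, even convergence fails when \eqref{eq:threshold} is violated. It is enough to take $m=1$. Eliminating $y_i$ and $z_i$ shows that equilibria correspond to critical points of
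\[
\tfrac12x^\top(\sigma I_N+d_1\mathcal P)x-\tfrac12\sigma\rho\beta\sum_i\log(1+x_i^2/\beta),\qquad x\in\mathbb{R}^N .
\]
This function is even and coercive, vanishes at $0$, and is negative on a small circle centred at $0$ in the span of $v_1,v_2$. By Clark's theorem \cite{clark}, a $C^1$ function with these properties has at least two pairs of nonzero critical points. Only one pair is constant in $i$, so there is an equilibrium without consensus.
\end{remark}

\section{Variation on the main result}

With full-state coupling and positive weights, the bound on $h$ can be obtained for each agent rather than on average. This extends the decomposition to formations that do not reach consensus.

\subsection{A convex attracting set}

Equal diffusion preserves convex invariant sets \cite{chueh}. We need such a set inside $\{h\leqslant0\}$, which means that its boundary must pass through the origin. For $\beta>2$ the classical bounding cylinder \cite{doering} is too large, and we use it as a first step towards an ellipsoid.

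\begin{assumption}
\label{ass:E}
The agent is \eqref{eq:lorenz} with $1\leqslant\beta<4$. If $\beta>2$, then also $\sigma\geqslant\beta+1$ and $\rho\geqslant\beta-1$.
\end{assumption}

\begin{lemma}
\label{lem:set}
Under Assumption~\ref{ass:E}, for each $R>0$ there is a constant $C$, depending only on $R$ and the agent, with the following property. For any $N$ and any weights $c_{ij}\geqslant0$, a solution of $\dot X_i=f(X_i)+\sum_jc_{ij}(X_j-X_i)$ with $\max_i|X_i(0)|\leqslant R$ satisfies
\begin{equation}
|X_i(t)|\leqslant C,\qquad h(X_i(t))\leqslant C\exp(-\beta t)
\label{eq:set}
\end{equation}
for all $i$ and all $t\geqslant0$.
\end{lemma}

\begin{proof}
If $g$ is smooth and convex and $i$ maximises $g(X_i)$, then $\nabla g(X_i)^\top(X_j-X_i)\leqslant g(X_j)-g(X_i)\leqslant0$. So an inequality $\nabla g^\top f\leqslant k_1-k_2g$ at the states of the agents implies the same differential inequality for $\max_ig(X_i)$. Taking $g=U_0$ and using \eqref{eq:Udot} gives the first bound.

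If $\beta\leqslant2$, take $g=|y|^2+z^2-2\rho z$. Then $\nabla g^\top f=-2|y|^2-2\beta z^2+2\beta\rho z\leqslant-\beta g$. Since $h\leqslant2g$, the second bound follows.

Now let $2<\beta<4$. For $g_0=|y|^2+(z-\rho)^2$ we have
\[
\nabla g_0^\top f+2g_0=-2(\beta-1)(z-\rho)^2-2\beta\rho(z-\rho)
\leqslant\frac{\beta^2\rho^2}{2(\beta-1)}\leqslant\frac83\rho^2 .
\]
As $4/3<(6/5)^2$, there is a time $T$, depending only on $R$ and the agent, after which $z_i\leqslant11\rho/5$ for all $i$. Define
\[
\gamma=\frac{\beta-2}{\sigma},\qquad
\theta=1-\frac{\beta-2}{4\rho},\qquad
K=2\rho(1+\gamma)+\gamma(\sigma+1-\beta),
\]
so that $0<\gamma\leqslant2/5$, $0<\theta<1$ and $K>0$. The function
\begin{equation}
g=\frac{\gamma\rho}{\sigma}|x|^2-\gamma x^\top y+|y|^2+z^2-Kz
=\frac{\gamma\rho}{\sigma}\Big|x-\frac{\sigma}{2\rho}y\Big|^2+\theta|y|^2+z^2-Kz
\label{eq:ellipsoid}
\end{equation}
is convex. Along \eqref{eq:lorenz},
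\begin{align*}
\tfrac{d}{dt}|x|^2&=2\sigma(x^\top y-|x|^2),\\
\tfrac{d}{dt}x^\top y&=\sigma|y|^2-(\sigma+1)x^\top y+(\rho-z)|x|^2,\\
\tfrac{d}{dt}(|y|^2+z^2)&=2\rho x^\top y-2|y|^2-2\beta z^2 .
\end{align*}
In $\nabla g^\top f+\beta g$, the choice of $\gamma$ cancels $|y|^2$ and the choice of $K$ cancels $x^\top y$. This leaves
\[
\nabla g^\top f+\beta g=\gamma\Big(z-3\rho+\frac{\beta\rho}{\sigma}\Big)|x|^2-\beta z^2 .
\]
Because $\beta/\sigma\leqslant4/5$, the right side is nonpositive when $z\leqslant11\rho/5$. Together with boundedness on $[0,T]$, this gives $g(X_i(t))\leqslant C\exp(-\beta t)$. Finally, $\rho\geqslant\beta-1$ yields
\[
4\rho\theta-K=2\rho(1-\gamma)-2(\beta-2)+\gamma(\beta-1)\geqslant2-\gamma(\beta-1)>0 .
\]
The second expression in \eqref{eq:ellipsoid} then shows that $h\leqslant(4\rho/K)g$, which completes the proof.
\end{proof}

\subsection{Second main result}

For $D=cI_n$ we have $\mu(\lambda)=\mu_0-c\lambda$, where
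\begin{equation}
\mu_0=\tfrac12\Big(\sqrt{(\sigma-1)^2+4\sigma\rho}-\sigma-1\Big).
\label{eq:mu0}
\end{equation}

\begin{theorem}
\label{the:modes}
Let Assumption~\ref{ass:E} hold, let $D=cI_n$ with $c>0$, and let $\mathcal P$ be the Laplacian of a connected undirected graph with positive weights. Let $E\subseteq\mathbb{R}^N$ be a nonzero $\mathcal P$-invariant subspace, with orthogonal projector $\Pi$. Put $\alpha=\mu_0-c\lambda_E$, where $\lambda_E$ is the smallest eigenvalue of $\mathcal P$ on $E$. For each $R>0$ there is a constant $C$, depending only on $R$ and the agent, such that the following hold for solutions with $\max_i|X_i(0)|\leqslant R$.
\begin{enumerate}
\item The difference $Z=X-X'$ of two such solutions satisfies
\begin{equation}
\|\Pi Z(t)\|\leqslant C\exp(\alpha t)\|\Pi Z(0)\|+C\int_0^t\exp\big(\alpha(t-s)\big)\|(I_N-\Pi)Z(s)\|\,ds .
\label{eq:slave}
\end{equation}
\item If $E^\perp$ is the space of vectors that are constant on each cell of a partition of the agents, then
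\begin{equation}
\|\Pi X(t)\|\leqslant C\exp(\alpha t)\|\Pi X(0)\| .
\label{eq:cluster}
\end{equation}
\end{enumerate}
In neither estimate can $\alpha$ be replaced by a smaller number.
\end{theorem}

\begin{proof}
Since $f$ is quadratic, $f(X_i)-f(X_i')=J(r_i)(X_i-X_i')$ with $r_i=(X_i+X_i')/2$. Let $\mathcal J$ be the block-diagonal matrix with blocks $J(r_i)$. The function $h$ is convex, so the points $r_i$ satisfy \eqref{eq:set}. Thus $\mathcal J$ is uniformly bounded. By Lemma~\ref{lem:J} with $\lambda=0$, its quadratic form in the inner product of $\|\cdot\|$ is at most $(\mu_0+C\exp(-\beta t))\|\cdot\|^2$.

We have $\dot Z=(\mathcal J-c\mathcal P)Z$, and $\Pi$ commutes with $\mathcal P$. Splitting $Z=\Pi Z+(I_N-\Pi)Z$ gives
\[
\frac{d}{dt}\|\Pi Z\|\leqslant\big(\alpha+C\exp(-\beta t)\big)\|\Pi Z\|+C\|(I_N-\Pi)Z\| .
\]
Gronwall's inequality gives \eqref{eq:slave}, because $\exp(-\beta t)$ is integrable.

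For the second part, take $X'=(I_N-\Pi)X$, which replaces each state by the mean of its cell. These means satisfy \eqref{eq:set} by convexity, so $\mathcal J$ obeys the same bounds. The stack of the $f(X_i')$ is constant on cells and is annihilated by $\Pi$. Hence $\frac{d}{dt}\Pi X=\Pi(\mathcal J-c\mathcal P)\Pi X$, and the previous argument applies without the last term.

For sharpness, let $v\in E$ be an eigenvector for $\lambda_E$, and let $p$ be an eigenvector of $J(0)$ for $\mu_0$. Compare the zero solution with the solution starting at $\varepsilon v\otimes p$. After division by $\varepsilon$, the latter tends to $\exp(\alpha t)v\otimes p$ on bounded time intervals, and the integral in \eqref{eq:slave} tends to zero. We conclude as in Theorem~\ref{the:main}.
\end{proof}

By \eqref{eq:slave}, all the linearly stable modes are slaved to the others. Two solutions whose modes with $c\lambda_k\leqslant\mu_0$ approach each other do so in every coordinate. By \eqref{eq:cluster}, the cells of an invariant partition reach internal consensus exponentially if and only if $c\lambda_E>\mu_0$.

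\section{Agents that do not decompose}

One might hope for similar results for all polynomial agents, at least when $D=I_n$ and the isolated agent is globally stable. We show that in this very setting consensus can depend on the whole graph. In this section graphs are simple and unweighted, and $\mathcal P$ is their Laplacian.

\subsection{Local rules}

The following notion is a variant of the locally checkable labellings of \cite{naor}.

\begin{definition}[Local rule]
Fix a degree bound $\Delta\geqslant1$. A local rule consists of labels $1,\dots,\ell$ and, for each label $a$, a set $\mathcal R_a$ of nonzero vectors $(r_b)_{b\neq a}$ of nonnegative integers with sum at most $\Delta$. A labelling of the vertices of a graph is \emph{legal} if, at every vertex with label $a$, the numbers $r_b$ of neighbours with label $b\neq a$ form a vector of $\mathcal R_a$.
\end{definition}

A legal labelling is never constant, since the vectors in $\mathcal R_a$ are nonzero.

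\subsection{Third main result}

\begin{theorem}
\label{the:planar}
For every $\Delta$ and every local rule, there is a polynomial $f:\mathbb{R}^2\to\mathbb{R}^2$ with rational coefficients and the following properties. The origin of the isolated agent is globally asymptotically stable, and $J(0)$ is Hurwitz. For $D=I_2$ and any connected graph of maximum degree at most $\Delta$:
\begin{enumerate}
\item if there is no legal labelling, the formation reaches global consensus, and all its solutions tend to the origin;
\item if there is a legal labelling, the solutions from a nonempty open set of initial states stay at a positive distance from the consensus set.
\end{enumerate}
\end{theorem}

\begin{proof}
One coordinate of the agent will hold a label. Its displacement from a parabola will measure the labels of its neighbours.

\emph{Step 1: encoding the rule.} Add a label $0$, and put $p_0=0$. For $a\geqslant1$, consider
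\[
\tau_a(r)=\sum_{0\leqslant b\leqslant\ell,\ b\neq a}r_b(p_b-p_a)^2
\]
on the finite set of nonnegative integer vectors with sum at most $\Delta$. For fixed $a$, the squares in this sum are linearly independent polynomials in $p_1,\dots,p_\ell$. We can therefore choose distinct rationals $p_1,\dots,p_\ell\in(1,2)$ for which every $\tau_a$ is injective. Choose a rational $\varepsilon\in(0,1)$ such that distinct values of each $\tau_a$ differ by more than $4\varepsilon$. Then choose a rational $\delta>0$ such that $24\Delta\delta\leqslant\varepsilon$ and the numbers $p_0,\dots,p_\ell$ differ pairwise by more than $2\delta$.

Let $\mathcal T$ be the set of points $(p_a,\tau_a(r))$ with $a\geqslant1$ and $r\in\mathcal R_a$, where $r$ is extended by $r_0=0$. The rectangles
\[
\{(s,w):|s-p|<\delta,\ |w-\tau|<2\varepsilon\},\qquad(p,\tau)\in\mathcal T,
\]
are disjoint and lie in the strip $\delta<s<3$. Define
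\begin{equation}
\varphi(s,w)=\prod_{(p,\tau)\in\mathcal T}\Big(\frac{4(s-p)^2}{\delta^2}+\frac{(w-\tau)^2}{\varepsilon^2}-2\Big).
\label{eq:phi}
\end{equation}
Each factor is at least $2$ outside its own rectangle. So $\varphi\geqslant1$ outside all the rectangles, and $\varphi(p,w)\leqslant-1$ when $(p,\tau)\in\mathcal T$ and $|w-\tau|\leqslant\varepsilon$.

\emph{Step 2: the agent.} Put $B=36\Delta+1$, $M_1=(6\Delta+1)/\delta$ and $M_2=8\Delta B/\varepsilon$. The state is $(s,u)$. With the abbreviation $w=M_2(u-s^2)$, the vector field is
\begin{equation}
f_1=-M_1s\,\varphi(s,w),\qquad f_2=2sf_1-w .
\label{eq:planar}
\end{equation}
Its Jacobian at the origin is $\mathrm{diag}(-M_1\varphi(0,0),-M_2)$, which is Hurwitz. The pair $(s,w)$ is a global system of coordinates. Using $s_j^2-s_i^2-2s_i(s_j-s_i)=(s_j-s_i)^2$, the formation becomes
\begin{align}
\dot s_i&=-M_1s_i\,\varphi(s_i,w_i)+\sum_{j\sim i}(s_j-s_i),\label{eq:s}\\
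\dot w_i&=M_2\Big(\sum_{j\sim i}(s_j-s_i)^2-w_i\Big)+\sum_{j\sim i}(w_j-w_i),\label{eq:w}
\end{align}
where $j\sim i$ runs over the neighbours of $i$.

\emph{Step 3: estimates.} By \eqref{eq:s}, $\max_i|s_i|$ decreases at speed at least $3M_1$ whenever it is at least $3$. By \eqref{eq:w}, the derivative of $\max_i|w_i|$ is at most $M_2(4\Delta\max_i|s_i|^2-\max_i|w_i|)$. So every solution exists for $t\geqslant0$ and eventually stays in the set $\mathcal Q$ where all $|s_i|\leqslant3$ and all $|w_i|\leqslant B$. In $\mathcal Q$, the last sums in \eqref{eq:s} and \eqref{eq:w} are bounded in absolute value by $6\Delta$ and by $2\Delta B=M_2\varepsilon/4$. Two facts follow.

(A) If $|s_i|\geqslant\delta$ and $(s_i,w_i)$ is in no rectangle, then $\frac{d}{dt}|s_i|\leqslant-1$.

(B) Suppose that $|s_j-p_{\pi(j)}|\leqslant\delta$ for all $j$, where $\pi$ takes values in $\{0,\dots,\ell\}$. Put $t_i=\sum_{j\sim i}(p_{\pi(j)}-p_{\pi(i)})^2$. Then
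\[
|\dot w_i+M_2(w_i-t_i)|\leqslant\tfrac34M_2\varepsilon .
\]
Indeed, each square in \eqref{eq:w} differs from the corresponding term of $t_i$ by at most $12\delta$, and $12\Delta\delta\leqslant\varepsilon/2$.

\emph{Step 4: graphs without a legal labelling.} Consider a solution once it stays in $\mathcal Q$. By (A), $s_i$ moves towards $0$ at speed at least $1$ whenever it is outside the interiors of the disjoint intervals $[p_a-\delta,p_a+\delta]$, $0\leqslant a\leqslant\ell$. Each gap is therefore crossed at most once, and in finite time. So $s_i$ eventually stays in one interval, whose index we call $\pi(i)$. By (B), eventually $|w_i-t_i|\leqslant\varepsilon$.

Let $\pi(i)=a\neq0$, and let $r$ count the other labels among the neighbours of $i$, so that $t_i=\tau_a(r)$. If $(p_a,t_i)\notin\mathcal T$, the choices of $\varepsilon$ and $\delta$ imply that $(s_i,w_i)$ eventually stays outside every rectangle. Then (A) drives $s_i$ out of its interval, a contradiction. By injectivity of $\tau_a$, it follows that $r_0=0$ and that the rule holds at $i$. In particular, no vertex with a nonzero label has a neighbour labelled $0$. The graph is connected, so $\pi$ is either legal or identically zero.

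By hypothesis it is zero. Then eventually $\varphi(s_i,w_i)\geqslant1$ for all $i$, so $\max_i|s_i|$ decays exponentially, and $w_i\to0$ by Step 3. The origin is thus globally attractive. It is locally exponentially stable because all the matrices $J(0)-\lambda_kI_2$ are Hurwitz, so it attracts bounded sets uniformly. Together with the invariance of the consensus set and continuous dependence on bounded time intervals, this gives the stability condition of Definition~\ref{def:consensus}. The same argument on the one-vertex graph proves the claim about the isolated agent.

\emph{Step 5: graphs with a legal labelling.} For a legal $\pi$, consider the box
\[
p_{\pi(i)}\leqslant s_i\leqslant p_{\pi(i)}+\delta,\qquad|w_i-t_i|\leqslant\varepsilon,\qquad i=1,\dots,N,
\]
which lies in $\mathcal Q$. On the face $s_i=p_{\pi(i)}$ we have $\varphi(s_i,w_i)\leqslant-1$, so $\dot s_i\geqslant M_1-6\Delta>0$. On the face $s_i=p_{\pi(i)}+\delta$, (A) gives $\dot s_i<0$. On the faces $|w_i-t_i|=\varepsilon$, the field points strictly inwards by (B). The box is therefore forward invariant, and it has nonempty interior. Throughout it, two vertices with different labels satisfy $|s_i-s_j|>\delta$.
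\end{proof}

\begin{corollary}
\label{cor:planar}
Consider planar polynomial agents with $D=I_2$.
\begin{enumerate}
\item Let $N\geqslant2$, and let $\mathcal C$ be any family of connected graphs on $N$ vertices that is closed under isomorphism. There is an agent that reaches global consensus on a connected $N$-vertex graph if and only if the graph is in $\mathcal C$.
\item There is one agent that reaches global consensus on a connected $4$-regular graph if and only if the graph is not $3$-colourable. Unless $\mathrm P=\mathrm{NP}$, no algorithm decides global consensus for this agent in time polynomial in $N$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, take $\Delta=N-1$ and one copy of each connected $N$-vertex graph outside $\mathcal C$. Use their vertices as labels, and let $\mathcal R_a$ contain only the indicator vector of the neighbours of $a$. The labels of a legal labelling of a connected graph all come from one copy, and they form a set closed under adjacency in that copy. Hence all its $N$ labels occur. On an $N$-vertex graph the labelling is then a bijection, and the rule makes it an isomorphism. Conversely, an isomorphism onto a copy is legal.

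For the second part, take $\Delta=4$ and three labels, and let $\mathcal R_a$ consist of the vectors with sum $4$. On $4$-regular graphs, the legal labellings are the proper $3$-colourings. Deciding their existence is NP-complete \cite{dailey}, and it can be done one connected component at a time.
\end{proof}

So an agent can reach consensus on exactly one of any two non-isomorphic connected graphs with the same spectrum. For $N\geqslant3$, it can also do so on the path and fail on the complete graph. Order two is the smallest possible in Theorem~\ref{the:planar}. For a globally asymptotically stable scalar agent, comparison of $\max_iX_i$ and $\min_iX_i$ with the isolated agent gives consensus on every graph.

\section{Examples}

We apply the Lorenz results with the classical parameters, which satisfy Assumption~\ref{ass:E}. By Theorem~\ref{the:main}, a gain $c$ gives global consensus if and only if
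\[
c\lambda_2\geqslant\mu_0=\frac{\sqrt{1201}-11}{2}\approx11.828\quad\text{(full-state coupling)},
\qquad
c\lambda_2\geqslant270\quad\text{($x$-coupling)} .
\]
These thresholds concern all initial states. They are higher than those at which typical simulated trajectories synchronise.

\subsection{Rings}

The Lorenz example of \cite{source} is a ring with full-state coupling, $N=8$ and $c=50$. For a ring, $\lambda_2=4\sin^2(\pi/N)$. For $N=8$, the least gain giving global consensus is $\mu_0/(2-\sqrt2)\approx20.19$. The formation of \cite{source} therefore does reach consensus, with worst-case decay rate $50(2-\sqrt2)-\mu_0\approx17.46$.

With $c=50$, a ring reaches global consensus exactly when $N\leqslant12$. For $N=13$ we have $c\lambda_2=c\lambda_3\approx11.45$ and $c\lambda_4\approx43.19$. Global consensus fails, but by Theorem~\ref{the:modes} the last ten modes are slaved to the first three.

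\subsection{Two clusters}

Join two complete graphs, each on $k\geqslant3$ vertices, by a perfect matching, and use full-state coupling. The distinct eigenvalues are $0$, $2$, $k$ and $k+2$. The first two correspond to vectors that are constant on each cluster. By Theorem~\ref{the:modes}, both clusters reach internal consensus exponentially if and only if $c>\mu_0/k$. By Theorem~\ref{the:main}, the whole formation reaches global consensus if and only if $c\geqslant\mu_0/2$.

\section{Conclusion}

For Lorenz agents with $1\leqslant\beta<4$ and nonnegative diagonal gains with $d_2\leqslant d_3$, the linear modes at the origin give the exact threshold and rate of global consensus on every connected undirected network. For polynomial agents in general no spectral test is exact, even in the plane with full-state coupling. Our Lorenz results do not cover $d_2>d_3$, in particular coupling through $y$ alone. Whether \eqref{eq:threshold} remains sufficient in that case is left open.

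\begin{thebibliography}{99}

\bibitem{faxmurray} J.~A. Fax and R.~M. Murray, ``Information flow and cooperative control of vehicle formations,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.

\bibitem{decomposable} P.~Massioni and M.~Verhaegen, ``Distributed control for identical dynamically coupled systems: a decomposition approach,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009.

\bibitem{msf} L.~M. Pecora and T.~L. Carroll, ``Master stability functions for synchronized coupled systems,'' \emph{Phys. Rev. Lett.}, vol.~80, 1998.

\bibitem{wuchua} C.~W. Wu and L.~O. Chua, ``Synchronization in an array of linearly coupled dynamical systems,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~42, 1995.

\bibitem{belykh} V.~N. Belykh, I.~V. Belykh and M.~Hasler, ``Connection graph stability method for synchronized coupled chaotic systems,'' \emph{Physica D}, vol.~195, pp.~159--187, 2004.

\bibitem{arcak} M.~Arcak, ``On spatially uniform behavior in reaction-diffusion PDE and coupled ODE systems,'' arXiv:0908.2614, 2009.

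\bibitem{zhang} S.~Zhang, L.~Wang and Q.-G. Wang, ``Automated synthesis of Lyapunov functions for multi-agent systems under jointly connected topology,'' arXiv:2605.27576, 2026.

\bibitem{eroglu} D.~Eroglu, J.~S.~W. Lamb and T.~Pereira, ``Synchronization of chaos,'' arXiv:1703.08296, 2017.

\bibitem{conjecture} C.~W. Wu and L.~O. Chua, ``On a conjecture regarding the synchronization in an array of linearly coupled dynamical systems,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~43, 1996.

\bibitem{pecora} L.~M. Pecora, ``Synchronization conditions and desynchronizing patterns in coupled limit-cycle and chaotic systems,'' \emph{Phys. Rev. E}, vol.~58, 1998.

\bibitem{source} P.~Massioni and G.~Scorletti, ``Consensus analysis of large-scale nonlinear homogeneous multi-agent formations with polynomial dynamics,'' arXiv preprint, December 2016.

\bibitem{leonov} G.~A. Leonov and V.~A. Boichenko, ``Lyapunov's direct method in the estimation of the Hausdorff dimension of attractors,'' \emph{Acta Appl. Math.}, vol.~26, 1992.

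\bibitem{pogromsky} A.~Yu. Pogromsky and A.~S. Matveev, ``Estimation of topological entropy via the direct Lyapunov method,'' \emph{Nonlinearity}, vol.~24, 2011.

\bibitem{oeri} H.~Oeri and D.~Goluskin, ``Convex computation of maximal Lyapunov exponents,'' arXiv:2212.07565, 2022.

\bibitem{taylor} R.~Taylor, ``Finding non-zero stable fixed points of the weighted Kuramoto model is NP-hard,'' arXiv:1502.06688, 2015.

\bibitem{sokolov} Y.~Sokolov and G.~B. Ermentrout, ``When is sync globally stable in sparse networks of identical Kuramoto oscillators?'' arXiv:1812.08153, 2018.

\bibitem{weinberger} H.~F. Weinberger, ``An example of blowup produced by equal diffusions,'' \emph{J. Differential Equations}, vol.~154, 1999.

\bibitem{nijholt} E.~Nijholt, T.~Pereira, F.~C. Queiroz and D.~Turaev, ``Chaotic behavior in diffusively coupled systems,'' arXiv:2308.10472, 2023.

\bibitem{lorenz} E.~N. Lorenz, ``Deterministic nonperiodic flow,'' \emph{J. Atmos. Sci.}, vol.~20, 1963.

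\bibitem{haken} H.~Haken, ``Analogy between higher instabilities in fluids and lasers,'' \emph{Phys. Lett. A}, vol.~53, 1975.

\bibitem{ashwin} P.~Ashwin, J.~Buescu and I.~Stewart, ``From attractor to chaotic saddle: a tale of transverse instability,'' \emph{Nonlinearity}, vol.~9, 1996.

\bibitem{clark} D.~C. Clark, ``A variant of the Lusternik--Schnirelman theory,'' \emph{Indiana Univ. Math. J.}, vol.~22, 1972.

\bibitem{chueh} K.~N. Chueh, C.~C. Conley and J.~A. Smoller, ``Positively invariant regions for systems of nonlinear diffusion equations,'' \emph{Indiana Univ. Math. J.}, vol.~26, 1977.

\bibitem{doering} C.~R. Doering and J.~D. Gibbon, ``On the shape and dimension of the Lorenz attractor,'' \emph{Dynam. Stability Systems}, vol.~10, 1995.

\bibitem{naor} M.~Naor and L.~Stockmeyer, ``What can be computed locally?'' \emph{SIAM J. Comput.}, vol.~24, 1995.

\bibitem{dailey} D.~P. Dailey, ``Uniqueness of colorability and colorability of planar 4-regular graphs are NP-complete,'' \emph{Discrete Math.}, vol.~30, 1980.

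\end{thebibliography}

\end{document}
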